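# A short proof of the asymptotic theory for sharp inequality bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** With interval data, an inequality index can be bounded but not point identified. Banks, Glinnan and Komarova (2025) show that the sharp bounds are Hadamard directionally differentiable in the inputs, that their estimators have a $\sqrt n$ limit law, and that the $m$-out-of-$n$ bootstrap estimates this law. We give a short proof under a subset of their assumptions. Near the population input, their sequence of approximating programs can be replaced, without error, by one finite-dimensional program. Its constraints are affine after a change of variables, so one explicit formula differentiates its value. We also prove their finite-support theorems by a tie-breaking argument and correct one support count.

**Keywords:** Inequality indices, Interval data, Partial identification, Envelope theorem, Bootstrap.

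## 1 Introduction

Income and wealth are often recorded in brackets. The data then determine a range of values for an index such as the Gini coefficient, and the ends of that range solve optimization problems over distributions. Inference requires knowing how the optimal values respond to sampling error in the constraints.

Banks, Glinnan and Komarova (2025), henceforth BGK, answer this question for a wide class of indices and restrictions. Their main result, Propositions 4–6, gives directional differentiability of the bounds, their limit law, and bootstrap validity. Its proof runs through twelve lemmas (6, 7 and 9–18). These approximate the population problem by a sequence of finite programs and apply a sensitivity theorem of Bonnans and Shapiro (2000) to each. Fixed-point and Arzelà–Ascoli arguments make the expansions uniform along the sequence, and two limits are then interchanged.

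Our proof rests on three observations.

First, the sequence is unnecessary. BGK require omitted inequalities to be nearly satisfied throughout a neighborhood of the population input. Applied after tightening those inequalities, this condition shows that they hold exactly. The population bound turns out to be the value of a single finite program, so there is no uniformity to establish and no limit to interchange.

Second, one rounding lemma, based on quantiles, makes all the comparisons between general, finitely supported and empirical measures.

Third, the constraints are affine in the masses and first moments of the atoms. An explicit matrix formula therefore carries feasible points from one input to another. Using it once in each direction gives the derivative.

Section 2 treats the finite-support theorems, and Section 3, which does not depend on it, states the main result. Its complete proof is Appendix B. Appendix A proves the result of Section 2, and Appendix C covers a variant with a weaker condition on omitted inequalities. No lemma of BGK is assumed.

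**Related literature.** Bounds from grouped data are studied by Gastwirth (1972), Cowell (1991) and Stoye (2010), and their sampling theory in closed-form cases by Gastwirth, Nayak and Krieger (1986). The framework here is BGK's. So are the use of cell masses and first moments, and the device of mixing with a strictly feasible measure before repairing equalities.

The envelope formula under independent binding gradients is classical (Gauvin and Tolle, 1977; Gauvin and Dubeau, 1982), and our two-sided comparison follows Danskin (1967). Quantile discretization is standard (Xu and Berger, 2019), as are transfer arguments for Schur-convex functions (Marshall, Olkin and Arnold, 2011). The statistical step follows Shapiro (1991), Dümbgen (1993) and Fang and Santos (2019); see Shao (1994) for the $m$-out-of-$n$ bootstrap. Appendix C adapts the monotonicity of difference quotients familiar from semiconcave functions (Cannarsa and Sinestrari, 2004). What we add is the exact reduction and the short route it opens.

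## 2 Data Scenarios and Solution Form

In *Scenario 1*, the sorted outcomes $y_1\le\dots\le y_n$ fall into groups, with group $d$ confined to a bracket $[\underline a_d,\overline a_d]$. The brackets do not overlap. Group $d$ is cut into $B_d$ consecutive blocks, and any auxiliary linear restrictions involve only block sums.

In *Scenario 2*, each $y_i$ lies in its own compact interval, which may be a point. We call $y_i$ *interior* if it is not an endpoint of that interval, and write $\mathcal U$ for the set of all endpoints.

**Theorem 1.** *Let $G$ be continuous and Schur-convex, and let the feasible set be nonempty.*

*(a) In Scenario 1, some minimizer is constant on every block. Some maximizer takes at most $2B_d+1$ values in each group $d$, and has at most one coordinate strictly inside the bracket when $B_d=1$.*

*(b) In Scenario 2, some maximizer has at most one interior coordinate, and some minimizer has all its interior coordinates equal. If $G$ is linear-fractional with positive denominator on each ordering cone, both can also be chosen with all coordinates in $\mathcal U$.*

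This contains BGK's Theorems 1–3, except that their Theorem 1(b) gives $B_d+2$ values for the maximizer. That count is too small. Take one bracket $[0,4]$ with
$$y_1+y_2+y_3=3,\qquad y_4+y_5+y_6=9,$$
and put $y^\circ=(0,1,2,2,3,4)$. With $L_i(y)$ the share of the $i$ smallest coordinates, the index
$$G(y)=\min_{1\le i\le5}\frac{i/6-L_i(y)}{i/6-L_i(y^\circ)}$$
is continuous and Schur-convex, and $G(y^\circ)=1$.

A feasible $y$ with $G(y)\ge1$ has partial sums at most $0,1,3,5,8$. Thus $y_1=0$ and $y_2\le1$, so $2\le y_3\le y_4\le2$. It follows that $y_2=1$, $y_5\le3$ and $y_6\ge4$, so $y=y^\circ$. The unique maximizer has five values, although $B_1+2=4$. BGK's inference theory is unaffected, since it needs only a bound independent of $n$.

## 3 Asymptotics of the bound endpoints

We describe the lower endpoint. The upper endpoint is obtained by changing the sign of the objective, and every assumption is imposed on both.

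### The problem in terms of measures

Outcomes lie in a compact interval $\mathcal Y$. The input $\eta=(c,\theta,\pi,q)$ collects right-hand sides, nuisance parameters, and the share and distribution function of the exact observations. It belongs to a product $\mathbb H$ of sup-norm spaces and has population value $\eta_0$.

The objective $F(\mu;\eta)$ is the index of $(1-\pi)\mu+\pi q$, extended as in BGK to nearby values of $(\pi,q)$. It does not depend on $(c,\theta)$. Write $\mathcal B_r$ for the inputs within distance $r$ of $\eta_0$ at which $F$ is defined.

Each restriction, or *row*, has a residual
$$R_u(\mu,\eta)=\int f_u(y;\theta)\,d\mu(y)-c_u .$$
The set $\mathcal C(\eta)$ consists of the probability measures satisfying finitely many equalities $R_u=0$ and countably many inequalities $R_u\le0$, $u\in I$. The set $\mathcal C_n(\eta)$ retains all the equalities and a finite set $I_n\subseteq I$ of inequalities.

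Let $\mathcal C_n^k\subseteq\mathcal C_n$ contain the measures with at most $k$ atoms, and let $\mathcal C_n^{k,N}\subseteq\mathcal C_n^k$ contain those whose masses are multiples of $1/N$. The infima of $F$ over these four sets are $V$, $V_n$, $V_n^k$ and $V_n^{k,N}$. The population bound is $V(\eta_0)$, and the sample bound is $V_n^{N,N}(\hat\eta)$, where $N$ counts the observations being optimized over.

Let $\mathbb D_0\subseteq\mathbb H$ be BGK's cone of tangent directions. For $h\in\mathbb D_0$, the input $\eta_0+th$ is admissible for small $t$. A *path with direction* $h\in\mathbb D_0$ is a sequence of inputs $\eta_i=\eta_0+t_ih_i$ with $t_i\to0^+$ and $h_i\to h$. Hadamard directional differentiability means that
$$[V(\eta_i)-V(\eta_0)]/t_i\to V'(h)$$
along every path. Hadamard differentiability means that $V'$ is also continuous and linear.

### Regularity conditions

The following conditions hold for all large $n$ and all $\eta\in\mathcal B_{2\rho}$, for some fixed $\rho>0$. The constants $K<\infty$ and $\delta>0$ may depend on $n$. BGK likewise work on sup-norm balls, which they fix at the end of their Appendix C.4.

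**Assumption 1.** *Cutoffs $\tau_d(\theta)$ divide $\mathcal Y$ into finitely many cells. On cell $d$, each retained $f_u$ equals $a_{ud}(\theta)y+b_{ud}(\theta)$. The cutoffs and coefficients are continuously differentiable, and the slopes and total variations of these $f_u$ are at most $K$.*

This is part of BGK's Assumption 3. Under their boundary convention, mass at a cutoff is assigned to an adjacent cell and evaluated by that cell's formula. Measures thus live on the ordered disjoint union of the closed cells.

A *step* row has all slopes zero. An input is *$N$-compatible* if, at each cutoff where a step equality jumps, the step equalities force the mass on the left to be a multiple of $1/N$.

**Assumption 2.** *There are a bounded integer sequence $k_n$ and sequences $r_n,\kappa_n\to0$ such that:*

*(i) if $N\ge k_n$ and $\mathcal C_n^{N,N}(\eta)$ is nonempty, then so is $\mathcal C_n^{k_n,N}(\eta)$, and $V_n^{k_n,N}(\eta)\le V_n^{N,N}(\eta)+r_n$;*

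*(ii) $R_u(\mu,\eta)\le\kappa_n$ for all $\mu\in\mathcal C_n(\eta)$ and $u\in I\setminus I_n$.*

These are BGK's Assumptions 5 and 6 without their rates.

**Assumption 3.** *Some $\sigma\in\mathcal C_n(\eta)$ has slack at least $\delta$ in every retained inequality. It has atoms $z_j$, as many as there are non-step equalities, with masses at least $\delta$ and at distance at least $\delta$ from the cell boundaries. The matrix $M=(\partial_yf_u(z_j;\theta))_{u,j}$ of those equalities is invertible, with $\|M^{-1}e\|_1\le K\|e\|_\infty$.*

This follows by applying BGK's Assumption 9(iii) to any one finitely supported feasible measure.

A *representation* $x=(p,z)$ lists at most $k_n$ positive masses and strictly increasing locations, with a cell assigned to each location. Its constraints are the total mass, the retained rows, and the cell bounds on the locations. Write $\Phi(x;\eta)=F(\sum_jp_j\delta_{z_j};\eta)$. Let $S_n(\eta)$ be the set of feasible representations attaining $V_n^{k_n}(\eta)$.

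**Assumption 4.** *The set $S_n(\eta)$ is nonempty, and its members have masses and gaps between locations at least $\delta$. At each $x\in S_n(\eta_0)$, the binding constraints have linearly independent gradients, after deletion of constraints implied by the remaining ones near $(x,\eta_0)$.*

This is part of BGK's Assumption 10.

**Assumption 5.** *(i) For measures that are feasible at some inputs in $\mathcal B_{2\rho}$,*
$$|F(\mu;\eta)-F(\mu';\eta')|\le K\,W_1(\mu,\mu')+\omega(\|\eta-\eta'\|),$$
*where $W_1$ is the Wasserstein distance and $\omega(0)=\omega(0^+)=0$.*

*(ii) Near each $x\in S_n(\eta_0)$, $\Phi(\cdot;\eta_0)$ is continuously differentiable. There are linear functionals $\dot\Phi_x$ such that $\nabla\Phi(x)$ and $\|\dot\Phi_x\|$ are bounded on $S_n(\eta_0)$ and*
$$\Phi(x_i+t_i\Delta_i;\eta_i)-\Phi(x_i;\eta_0)=t_i\big[\nabla\Phi(x)\Delta+\dot\Phi_x(h)\big]+o(t_i)\tag{3.1}$$
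*whenever $x_i\to x$, $\Delta_i\to\Delta$ and $\eta_i$ is a path with direction $h$.*

This is the continuity condition and value expansion in BGK's Assumption 4. They write the expansion, and prove differentiability, for paths with $h_i\in\mathbb D_0$. For such paths we use nothing more.

The delta method, in their argument and in ours, also needs the expansion along paths generated by data. If $\mathbb D_0$ is the whole tangent cone of the convex set of inputs, these paths already have $h_i\in\mathbb D_0$. If $\mathbb D_0$ carries continuity restrictions, (3.1) still follows when $\omega$ is linear, because replacing $h_i$ by $h$ then costs $o(t_i)$. BGK obtain a linear $\omega$ for every index they treat (their Appendix C.2).

**Assumption 6.** *Let $m\to\infty$, with either $m/n\to0$ or $m=n$.*

*(i) $\sqrt n(\hat\eta-\eta_0)\Rightarrow Z$, a tight centered Gaussian element lying in $\mathbb D_0$ almost surely. The resampled input satisfies $\sqrt m(\eta_m^*-\hat\eta)\Rightarrow Z$ conditionally in probability.*

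*(ii) The input $\hat\eta$ is $N$-compatible, $N/n$ has a positive probability limit, and the computed endpoint is $\hat V=V_n^{N,N}(\hat\eta)+o_p(n^{-1/2})$. The same holds for the resampled endpoint $\hat V_m^*$, with $\eta_m^*$, the resample's own $N$, and $m$ as the sample size.*

These are BGK's Assumptions 7 and 8 with their grid conventions. The resampling clauses are needed only for the bootstrap. Outer probabilities and measurability are handled as in Fang and Santos (2019).

We have dropped BGK's Assumption 9(i)–(ii), their objective-gap condition, their uniform rank and slack margins, and their expansion of the gradient.

### Main results

**Proposition 1.** *Under Assumptions 1–3 and 5(i), there are arbitrarily large $n_0$ such that $V=V_{n_0}^{k_{n_0}}$ on $\mathcal B_\rho$. Moreover, there is a constant $C$ such that, for all large $n$ and $N$,*
$$0\le V_n^{N,N}(\eta)-V(\eta)\le C/N$$
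*at every $N$-compatible $\eta\in\mathcal B_\rho$.*

Fix such an $n_0$ and put $S=S_{n_0}(\eta_0)$. For $x\in S$, let $\ell_x(h)$ be the derivative of the Lagrangian with respect to the input in direction $h$. This is BGK's linear envelope derivative, and (B.3) gives it explicitly.

**Theorem 2** (BGK, Propositions 4–6). *Let Assumptions 1–5 hold.*

*(a) $V$ is Hadamard directionally differentiable at $\eta_0$ tangentially to $\mathbb D_0$, with Lipschitz derivative*
$$V'(h)=\min_{x\in S}\ell_x(h).$$
*It is Hadamard differentiable if the $\ell_x$ agree, and in particular if the optimal measure is unique and all its representations have the same envelope derivative.*

*(b) Under Assumption 6, $\sqrt n\,[\hat V-V(\eta_0)]\Rightarrow V'(Z)$.*

*(c) Under Assumption 6, $\sqrt m\,[\hat V_m^*-\hat V]\Rightarrow V'(Z)$ conditionally in probability if $m/n\to0$. The same holds for $m=n$ if $V$ is Hadamard differentiable.*

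*All statements hold jointly for the two endpoints.*

The proof shows that Assumption 2(ii), imposed on a ball, makes all but finitely many inequalities redundant. BGK's examples with increasingly fine grids of intervals suggest a variant of their theorem in which the conditions hold only on a subset of the ball. Appendix C proves directional differentiability, the limit law and bootstrap validity for that variant too. We do not claim the uniqueness criterion for linearity there.

## 4 Conclusion

Under BGK's conditions, each sharp bound is locally the value of one finite program with affine constraints. Its sampling theory follows from a rounding estimate, an elementary envelope argument and the delta method. The exact reduction also shows that their regularity diagnostics need to be checked for only one sufficiently large program.

# Supplement

## A Proof of the result in Section 2

*Proof of Theorem 1.* The optimizer sets are compact. Choose the minimizer with the smallest $\sum_iy_i^2$ and the maximizer with the largest.

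Spreading two coordinates apart while preserving their sum weakly raises $G$ and strictly raises $\sum_iy_i^2$. Hence the chosen maximizer admits no feasible spread. For the same reason, the chosen minimizer admits no feasible move of two unequal coordinates toward each other.

(a) Averaging two entries of a block and re-sorting the block is feasible, so the minimizer is constant on blocks.

For the maximizer in group $d$, put $v_0=\underline a_d$ and $v_{B_d}=\overline a_d$. For $0<j<B_d$, let $v_j$ be the last entry of block $j$. Block $j$ lies in $[v_{j-1},v_j]$. Two of its entries strictly inside this interval could be spread slightly, so there is at most one. The group therefore uses the $B_d+1$ values $v_j$ and at most $B_d$ others.

(b) Two interior coordinates can always be spread, and two unequal ones can be moved together. This proves the first sentence.

In either optimizer, let $v$ be the common value of the interior coordinates. Every other coordinate lies in $\mathcal U$. If $v\notin\mathcal U$, vary $v$ between its two neighbors in $\mathcal U$. This preserves feasibility and the ordering. Along the segment, $G$ is a ratio of affine functions of $v$ and hence is monotone. One end of the segment is therefore also optimal. ∎

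## B Proofs of the results in Section 3

### B.1 Reduction to one finite program

**Lemma 1.** *If $\kappa_n\le\rho$, then $\mathcal C_n(\eta)=\mathcal C(\eta)$ for all $\eta\in\mathcal B_\rho$.*

*Proof.* Lower $c_u$ by $\rho$ for every omitted inequality. The resulting input $\eta'$ lies in $\mathcal B_{2\rho}$, and $\mathcal C_n(\eta')=\mathcal C_n(\eta)$. For $\mu$ in this set and omitted $u$, Assumption 2(ii) at $\eta'$ gives $R_u(\mu,\eta)+\rho\le\kappa_n\le\rho$. ∎

**Lemma 2.** *For each large $n$ there is a constant $C$ with the following property. Given $N\ge C$, $\eta\in\mathcal B_\rho$ and $\mu\in\mathcal C_n(\eta)$, there are an input $\eta_N$ and a measure $\mu_N\in\mathcal C_n^{N,N}(\eta_N)$ with*
$$\|\eta_N-\eta\|\le C/N,\qquad W_1(\mu,\mu_N)\le C/N .$$
*The two inputs differ only in the right-hand sides of step equalities, and coincide if $\eta$ is $N$-compatible.*

*Proof.* Choose $\alpha$ with $\alpha\delta\ge K+K^3$ and $\delta(\alpha\delta-1)>K^2$. With $\sigma$ from Assumption 3, put
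$$\mu'=(1-\alpha/N)\mu+(\alpha/N)\sigma .$$
This measure is feasible, has inequality slack at least $\alpha\delta/N$, and puts mass at least $\alpha\delta/N$ at each $z_j$.

Let $Q$ be its left-continuous quantile function on the ordered union of cells. Let $\mu''$ give mass $1/N$ to each point $Q(i/N)$, $1\le i\le N$. Then $\int f_u\,d\mu''$ is a Riemann sum for $\int_0^1f_u(Q(s))\,ds=\int f_u\,d\mu'$. The integrand has variation at most $K$, so each retained residual changes by at most $K/N$. Monotonicity of $Q$ also gives $W_1(\mu',\mu'')\le\operatorname{diam}(\mathcal Y)/N$. The mass of $\mu''$ at $z_j$ is some $p_j\ge(\alpha\delta-1)/N$.

Let $e$ be the vector of residuals of the non-step equalities at $\mu''$. Put $w=-M^{-1}e$, so that $\|w\|_1\le K^2/N$. Obtain $\mu_N$ by moving the atom at $z_j$ by $w_j/p_j$. Each displacement is at most $K^2/(\alpha\delta-1)<\delta$, so every atom stays in its cell.

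Row $u$ therefore changes by exactly $\sum_jw_j\,\partial_yf_u(z_j)$. This restores the non-step equalities and leaves step rows unchanged. Each retained inequality has changed in total by at most $(K+K^3)/N$, which its slack absorbs. Also
$$W_1(\mu,\mu_N)\le\big[(\alpha+1)\operatorname{diam}(\mathcal Y)+K^2\big]/N .$$

Define $\eta_N$ by resetting the step-equality right-hand sides to their values at $\mu_N$. They move by at most $K/N$. Passing from $\mu'$ to $\mu''$ rounds each cumulative mass down to a multiple of $1/N$, so they do not move if $\eta$ is $N$-compatible. ∎

*Proof of Proposition 1.* Fix a large $n$, $\eta\in\mathcal B_\rho$ and $\mu\in\mathcal C_n(\eta)$. Lemma 2 and Assumption 2(i) at $\eta_N$ give measures $\nu_N\in\mathcal C_n^{k_n}(\eta_N)$ with
$$F(\nu_N;\eta)\le F(\mu;\eta)+r_n+O(1/N).$$
Along a subsequence, their cell assignments are constant and their masses and locations converge. The limit belongs to $\mathcal C_n^{k_n}(\eta)$. Taking the infimum over $\mu$ yields
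$$V_n\le V_n^{k_n}\le V_n+r_n\quad\text{on }\mathcal B_\rho.\tag{B.1}$$

Choose a value $k$ that $k_n$ takes infinitely often. By Lemma 1, $V_n=V$ for large $n$, and $V_n^k$ does not depend on $n$. Letting $n\to\infty$ in (B.1) with $k_n=k$ gives $V_{n_0}^k=V$ for every large $n_0$ with $k_{n_0}=k$.

Lemma 1 also gives $V_n^{N,N}=V_{n_0}^{N,N}\ge V$ for large $n$. At an $N$-compatible input, Lemma 2 for $n_0$ and Assumption 5(i) give $V_{n_0}^{N,N}\le V+C/N$. ∎

### B.2 Differentiability

*Proof of Theorem 2(a).* We work throughout with program $n_0$, whose value is $V$.

*Step 1. Move feasible points between inputs.* Fix $x\in S$, together with its number of atoms and their cells. Use the coordinates $\xi=(p_j,\,p_jz_j)_j$, and multiply the cell bounds on $z_j$ by $p_j$. Since the masses are positive, this is a smooth invertible change near $x$, and it preserves independence of the binding gradients.

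Every constraint is now affine in $\xi$. Stack the independent binding constraints from Assumption 4 as
$$R(\xi,\eta)=A(\theta)\xi-b(c).$$
Near $\theta_0$, the matrix $A$ has the continuous right inverse $P=A^\top(AA^\top)^{-1}$. Define
$$T(\xi;\eta,\eta')=\xi+P(\theta')\big[R(\xi,\eta)-R(\xi,\eta')\big].\tag{B.2}$$
Then $R(T(\xi;\eta,\eta'),\eta')=R(\xi,\eta)$.

Near $(x,\eta_0,\eta_0)$, the map $T$ therefore carries points feasible for $\eta$ to points feasible for $\eta'$. Indeed, the stacked constraints keep their values, the finitely many nonbinding ones remain strict, and the deleted ones are implied.

*Step 2. Compute the change in the objective.* Put
$$\ell_x(h)=\dot\Phi_x(h)-\nabla_\xi\Phi(x)\,P(\theta_0)\,D_\eta R(x,\eta_0)h.\tag{B.3}$$
The Lagrange condition $\nabla_\xi\Phi+\lambda^\top A=0$ gives $\lambda^\top=-\nabla_\xi\Phi\,P$. Thus (B.3) is the input derivative of the Lagrangian. That derivative is unaffected by our change of coordinates and rescaling of constraints.

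Let $\eta_i$ be a path with direction $h$. Suppose that $x_i,y_i\to x$, and that either $y_i=T(x_i;\eta_0,\eta_i)$ or $x_i=T(y_i;\eta_i,\eta_0)$. In both cases (B.2) gives, in the coordinates $\xi$,
$$y_i-x_i=-t_iP(\theta_0)D_\eta R(x,\eta_0)h+o(t_i).$$
By (3.1),
$$\Phi(y_i;\eta_i)-\Phi(x_i;\eta_0)=t_i\ell_x(h)+o(t_i).\tag{B.4}$$

*Step 3. Compare in both directions.* Take any $x\in S$, with $x_i=x$ and $y_i=T(x;\eta_0,\eta_i)$. Since $y_i$ is feasible for $\eta_i$, (B.4) gives
$$\limsup_i\frac{V(\eta_i)-V(\eta_0)}{t_i}\le\inf_{x\in S}\ell_x(h).\tag{B.5}$$

For the reverse bound, pass to a subsequence realizing the lower limit of the quotient, and choose $y_i\in S_{n_0}(\eta_i)$. Along a further subsequence, the number of atoms and their cells are constant, and $y_i$ converges to some $x$. The masses and gaps of $x$ are at least $\delta$, so $x$ is a representation. It is feasible for $\eta_0$ by continuity.

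Assumption 5(i) and (B.5) give $\Phi(x;\eta_0)=\lim_iV(\eta_i)\le V(\eta_0)$, so $x\in S$. Now $x_i=T(y_i;\eta_i,\eta_0)$ is feasible for $\eta_0$ and converges to $x$. By (B.4),
$$V(\eta_i)-V(\eta_0)\ge\Phi(y_i;\eta_i)-\Phi(x_i;\eta_0)=t_i\ell_x(h)+o(t_i).$$
Together with (B.5), this proves that the quotient converges to $\min_{x\in S}\ell_x(h)$.

Finally, $P(\theta_0)$ takes only finitely many values over $S$, since it depends only on the cells and the list of stacked constraints. The other factors in (B.3) are bounded on $S$. The $\ell_x$ thus have uniformly bounded norms, so their minimum is Lipschitz. It is linear if they agree. ∎

### B.3 Limit law and bootstrap

*Proof of Theorem 2(b) and (c).* Here $V$ denotes the pair of endpoints, and $o_p$ refers to the joint law of the data and the resampling. By Markov's inequality, such terms are also negligible conditionally in probability. Proposition 1 and Assumption 6 give
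$$\hat V=V(\hat\eta)+o_p(n^{-1/2}),\qquad \hat V_m^*=V(\eta_m^*)+o_p(m^{-1/2}).\tag{B.6}$$

Extend $V'$ coordinatewise to a Lipschitz map on $\mathbb H$. If $V'$ is linear, choose a bounded linear extension by the Hahn–Banach theorem.

We use the extended continuous mapping theorem (van der Vaart and Wellner, 1996, Theorem 1.11.1) in the following form. Suppose $g_n(h_n)\to0$ whenever $h_n\to h\in\mathbb D_0$, and $U_n$ converges weakly to a tight limit lying in $\mathbb D_0$ almost surely. Then $g_n(U_n)=o_p(1)$. For such $U_n$ and $t_n\to0^+$, part (a) therefore gives
$$[V(\eta_0+t_nU_n)-V(\eta_0)]/t_n=V'(U_n)+o_p(1).\tag{B.7}$$
Taking $U_n=Z_n:=\sqrt n(\hat\eta-\eta_0)$ and using (B.6) proves (b).

Put $Z_n^*=\sqrt m(\eta_m^*-\hat\eta)$ and $a_n=\sqrt{m/n}\to a\in\{0,1\}$. For a bounded Lipschitz $g$, let $\psi(z)=E\,g(Z+z)$, which is also bounded and Lipschitz. Translates of $g$ have the same bound and Lipschitz constant. Conditional convergence in the bounded Lipschitz metric therefore gives
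$$E\big[g(Z_n^*+a_nZ_n)\mid\text{data}\big]=\psi(a_nZ_n)+o_p(1).$$
Taking expectations shows that $\sqrt m(\eta_m^*-\eta_0)=Z_n^*+a_nZ_n$ converges weakly to $Z'+aZ$, where $Z'$ is an independent copy of $Z$. This limit has the law of $\sqrt{1+a^2}\,Z$, so it lies in the cone $\mathbb D_0$ almost surely.

Applying (B.7) twice, with (B.6), yields
$$\sqrt m\,[\hat V_m^*-\hat V]=V'(Z_n^*+a_nZ_n)-a_nV'(Z_n)+o_p(1).$$
The right side is $V'(Z_n^*)+o_p(1)$. This follows from Lipschitz continuity when $m/n\to0$, and from linearity when $m=n$. Lipschitz maps preserve conditional weak convergence, which proves (c). ∎

## C Conditions imposed on a subset of inputs

This appendix is not needed for Theorem 2. Let $\mathcal N$ be a set of inputs that leaves the right-hand sides of step equalities unrestricted and contains $\eta_0+th$ for $h\in\mathbb D_0$ and small $t$. Replace each ball by its intersection with $\mathcal N$, and let the sample inputs lie in $\mathcal N$. Lemma 1 may now fail.

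We therefore take the constants and moduli in Assumptions 1–5 to be independent of $n$, and require $r_n,\kappa_n=o(n^{-1/2})$. We also restore the following conditions of BGK, with constants independent of $n$.

1. At each input, some measure satisfies the equalities and has slack at least $\delta$ in every inequality in $I$.
2. At each point of $S_n(\eta)$, the matrix of undeleted binding gradients has full row rank and smallest singular value at least $\delta$. Nonbinding constraints have slack at least $\delta$. Deleted constraints are implied on a neighborhood of fixed radius.
3. For each $\varepsilon>0$, members of $\mathcal C_n^{k_n}(\eta_0)$ at $W_1$-distance at least $\varepsilon$ from $S_n(\eta_0)$ exceed the optimal value by a fixed positive amount.
4. Expansion (3.1), with $\nabla\Phi(x_i)\Delta_i+\dot\Phi_{x_i}(h)$ in the brackets, holds uniformly for bounded $\Delta_i$ and for $x_i$ within a fixed distance of $S_n(\eta_0)$. The two derivatives are bounded there.

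**Proposition 2.** *Under these conditions, $V$ is Hadamard directionally differentiable on $\mathcal N$ at $\eta_0$, tangentially to $\mathbb D_0$, with a Lipschitz derivative. Parts (b) and (c) of Theorem 2 continue to hold.*

*Proof.* As in BGK, mix any $\mu\in\mathcal C_n(\eta)$ with the measure in condition 1, giving the latter weight $\kappa_n/(\delta+\kappa_n)$. The mixture lies in $\mathcal C(\eta)$, so $0\le V-V_n=O(\kappa_n)$ uniformly.

Lemma 2 and (B.1) did not use Lemma 1. They now show that $v_n:=V_n^{k_n}$ converges uniformly to $V$ and that (B.6) holds. By Appendix B.3, it remains only to prove differentiability with a Lipschitz derivative.

Write $\Gamma(t,h)=[V(\eta_0+th)-V(\eta_0)]/t$. Take paths $\eta_0+s_ig_i$ and $\eta_0+t_ih_i$ with directions $g$ and $h$, where $s_i\le t_i$. Choose $n_i$ so large that $\sup|v_{n_i}-V|=o(s_i)$, and choose $y_i\in S_{n_i}(\eta_0+s_ig_i)$.

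Build the map (B.2) from the constraints binding at $y_i$. By condition 2, it carries $y_i$ to a point $x_i$ feasible for $\eta_0$ and to a point $y_i'$ feasible for $\eta_0+t_ih_i$. Both are within $O(t_i)$ of $y_i$. Put
$$e_i=\Phi(x_i;\eta_0)-v_{n_i}(\eta_0)\ge0 .$$
Carrying a baseline optimizer to $\eta_0+s_ig_i$ in the same way gives $v_{n_i}(\eta_0+s_ig_i)\le v_{n_i}(\eta_0)+o(1)$. Hence $e_i\to0$.

By condition 3, $x_i$ approaches $S_{n_i}(\eta_0)$ in $W_1$. It also does so in the coordinates $(p,z)$, because the map from coordinates to measures is continuous and injective on the compact set where masses and gaps are at least $\delta/2$.

Condition 4 now lets us expand the objective at $y_i$ and at $y_i'$ around $x_i$, as in (B.4):
$$\Gamma(s_i,g_i)=\frac{e_i}{s_i}+\ell_i(g)+o(1),\qquad \Gamma(t_i,h_i)\le\frac{e_i}{t_i}+\ell_i(h)+o(1).$$
Here $\ell_i$ is the functional (B.3), evaluated at $x_i$ with the constraints binding at $y_i$. Its norm is at most a constant $C$. Since $e_i/t_i\le e_i/s_i$,
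$$\Gamma(t_i,h_i)\le\Gamma(s_i,g_i)+C\|h-g\|+o(1).\tag{C.1}$$

Taking either path to be constant at $\eta_0$ shows that the quotients are bounded. Given two paths with the same direction, we can thin either one until its steps are smaller than the other's. By (C.1), all subsequential limits of their quotients then coincide. Thus $V'(h)$ exists, and (C.1) gives $|V'(h)-V'(g)|\le C\|h-g\|$. ∎
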